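\documentclass[letterpaper]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Shifting Labels to Match an AUC Score:\\A Short Proof of Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
A contestant who learns the Area Under the ROC Curve (AUC) of a submission can rule out every labeling of the test set that would have produced a different score. Whitehill \cite{Whitehill2016} proved that many labelings survive: with $n=4q$ distinct guesses and an AUC of $c=p/q\in(0,1)$, at least $(2-2|c-0.5|)^{n/4}$ remain. We give a self-contained proof of this theorem in a few lines, using a different construction. Label the lower half of the ranking positive, then shift any fraction $c$ of those labels up by $n/2$ places. The resulting AUC is exactly $c$. The argument needs no case analysis, gives a larger bound, and extends to every test set size $n\geq 2q$.
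\end{quote}
\end{abstract}

\section{Introduction}
Machine learning contests keep their test labels secret, but they usually tell contestants how well each submission scored. Every reported score is a constraint on the secret labels. Whitehill \cite{Whitehill2016} showed that an AUC score can be used to improve a submission, by averaging over all labelings that are consistent with it. Doing so by enumeration is feasible only if there are few such labelings. The main theorem of that paper (its Proposition 2) says that their number grows exponentially, for every rational score in $(0,1)$.

The original proof rests on mirror symmetry. It builds a palindromic band of labels whose length is tuned to the score $c$, and pads the band with negative labels on one side. It then counts correctly classified pairs separately inside the band and between the band and the padding. This is done once for $c\geq 0.5$ and once for $c<0.5$.

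Here we replace reflection by translation. Our {\bf contributions} are as follows:
\begin{itemize}
\item[(a)] We exhibit $m$ independent changes to a labeling, each of which raises the AUC by exactly $1/m$. The changes do not depend on the target score, which only decides how many of them to make (Lemma~\ref{lem:shift}).
\item[(b)] We deduce Whitehill's theorem at full strength from one displayed inequality (Proposition~\ref{prop:main}).
\item[(c)] We note that the same lemma gives an explicit exponential bound for all $n\geq 2q$, whether or not $n$ is a multiple of $4q$ (Proposition~\ref{prop:all}).
\end{itemize}

\section{Related Work}
Our one tool is the classical relation between the number of correctly ordered pairs and the sum of the ranks of one class. It links the statistics of Wilcoxon \cite{Wilcoxon1945} and of Mann and Whitney \cite{MannWhitney1947}, and it is a standard way to compute the AUC (see \cite{HanleyMcNeil1982} for the connection). We derive it below as Eq.~\ref{eqn:ranksum}.

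The problem also belongs to the theory of partitions. Labelings with given class sizes and a given AUC correspond to partitions of an integer that fit inside a rectangle \cite{Whitehill2019}. In that language, moving a label by $d$ places is the well-known abacus move that adds a rim hook of size $d$ \cite{JamesKerber1981}. Pak and Panova \cite{PakPanova} bound the number of these partitions from below by way of Kronecker coefficients. Melczer, Panova and Pemantle \cite{MelczerEtAl} obtain sharp asymptotics from a local central limit theorem. For fixed $c$ and sufficiently large $n$, their result is stronger than our bounds, but it takes far more work and does not state an inequality for every $p$ and $q$.

Apart from \cite{Whitehill2016}, the closest work is its sequel \cite{Whitehill2019}. That paper starts from a sorted labeling, observes that moving a positive label by one place changes the number of misclassified pairs by one, and derives a recurrence for the exact count. It also asks whether the count might be small for sizes between the multiples of $4q$. We too move labels out of a sorted labeling. The difference is that all our moves have the same length, which is long enough that they cannot interfere with each other. We do not know of an earlier proof of the theorem along these lines.

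\section{AUC and Rank Sums}
Let $y_1,\ldots,y_n\in\{0,1\}$ be the labels and $\hat y_1,\ldots,\hat y_n\in\mathbb{R}$ the guesses. As in \cite{Whitehill2016}, the guesses are distinct, so we may number the examples so that $\hat y_1<\cdots<\hat y_n$. Suppose there are $n_1\geq 1$ positive labels and $n_0\geq 1$ negative labels. Call a pair $i<j$ \emph{correct} if $y_i=0$ and $y_j=1$, and let $U$ be the number of correct pairs. The AUC is
\begin{equation}
\label{eqn:auc}
f(y_{1:n},\hat y_{1:n})=\frac{U}{n_0n_1}.
\end{equation}
Example $j$ has $j-1$ examples below it. Summing over the positive examples counts each correct pair once and each pair of positive examples once. Hence
\begin{equation}
\label{eqn:ranksum}
U=\sum_{j:\,y_j=1}(j-1)-\binom{n_1}{2}.
\end{equation}
To \emph{move} a positive label is to exchange it with a negative label. By Eq.~\ref{eqn:ranksum}, moving a positive label up by $d$ places increases $U$ by exactly $d$, whatever labels lie in between.

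\section{Shifting Labels: A Simple Example}
Take $n=6$ and start from the labeling $111\,000$, in which none of the $9$ positive--negative pairs is correct. Each positive label can move up by three places, regardless of what the other two do. Each such move adds $3$ correct pairs, and so adds $1/3$ to the AUC. As Table~\ref{tbl:example} shows, the score reveals how many labels moved but not which ones.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|l|c|c}
Labels moved & Labelings & $U$ & AUC\\\hline
0 & $111\,000$ & 0 & $0$\\
1 & $011\,100,\quad 101\,010,\quad 110\,001$ & 3 & $1/3$\\
2 & $001\,110,\quad 010\,101,\quad 100\,011$ & 6 & $2/3$\\
3 & $000\,111$ & 9 & $1$
\end{tabular}
\end{center}
\caption{The labelings reached from $111\,000$ by moves of length three. Guesses increase from left to right.}
\label{tbl:example}
\end{table}

\section{Every Rational AUC in $(0,1)$ Is Shared by Exponentially Many Labelings}
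We begin with the general form of the example.

\begin{lemma}
\label{lem:shift}
Fix $n$ distinct guesses and integers $m,k$ with $1\leq m\leq n/2$ and $0\leq k\leq m$. Then at least $\binom{m}{k}$ labelings have AUC $k/m$.
\end{lemma}
\begin{proof}
Label the lowest $m$ examples positive and the rest negative, so that $U=0$. Choose any $k$ of the positive labels and move each up by $n-m$ places. This is possible because the destinations are distinct and, as $n-m\geq m$, lie among the negative positions $m+1,\ldots,n$. Now $U=k(n-m)$ by Eq.~\ref{eqn:ranksum}, while $n_0n_1=m(n-m)$, so the AUC is $k/m$. Different choices vacate different positions, and therefore give different labelings.
\end{proof}

\begin{proposition}[{\cite[Proposition 2]{Whitehill2016}}]
\label{prop:main}
Let $0<p<q$ be integers, not necessarily coprime, and put $c=p/q$ and $n=4q$. For any $n$ distinct guesses, at least $(2-2|c-0.5|)^{n/4}$ labelings satisfy $f(y_{1:n},\hat y_{1:n})=c$.
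\end{proposition}
\begin{proof}
Let $r=\min(p,q-p)$, so that $2-2|c-0.5|=1+2r/q$. By Lemma~\ref{lem:shift} with $m=2q$ and $k=2p$, the number of labelings with AUC $c$ is at least
\begin{equation}
\label{eqn:count}
\binom{2q}{2p}=\binom{2q}{2r}=\prod_{i=1}^{2q-2r}\left(1+\frac{2r}{i}\right)\geq\left(1+\frac{2r}{q}\right)^{q}.
\end{equation}
For the inequality, keep only the first $q$ of the $2q-2r\geq q$ factors. Each of them is at least $1+2r/q$.
\end{proof}

This completes the proof of the theorem. The rest of the section records what else the lemma gives.

\subsection{Example}
For $n=40$ and $c=9/10$, the stated bound is $1.2^{10}\approx 6.2$. The palindromes of \cite{Whitehill2016} supply $\binom{12}{10}=66$ labelings, and shifting supplies $\binom{20}{18}=190$. In general the number of palindromes is $\binom{q+2r}{q}$, which is the product of the first $q$ factors in Eq.~\ref{eqn:count}. Shifting therefore gives the same number of labelings at $c=0.5$ and strictly more at every other $c\in(0,1)$.

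\subsection{Other Test Set Sizes}
Lemma~\ref{lem:shift} places no divisibility condition on $n$, so it also covers the sizes between multiples of $4q$ that were asked about in \cite{Whitehill2019}. Write $H(c)=-c\log_2c-(1-c)\log_2(1-c)$.

\begin{proposition}
\label{prop:all}
Let $0<p<q$ be integers, $c=p/q$ and $n\geq 2q$. For any $n$ distinct guesses, at least
\[
\frac{2^{H(c)(n/2-q)}}{n/2+1}
\]
labelings have AUC $c$.
\end{proposition}
\begin{proof}
Let $m$ be the largest multiple of $q$ that is at most $n/2$, and let $k=cm$, an integer. Lemma~\ref{lem:shift} gives $\binom mk$ labelings, and we apply the usual entropy estimate. The $m+1$ numbers $b_j=\binom mj c^j(1-c)^{m-j}$ sum to $1$. The largest is $b_k$, since $b_j\geq b_{j-1}$ exactly when $j\leq(m+1)c=k+c$. Hence $\binom mk 2^{-H(c)m}=b_k\geq 1/(m+1)$. The claim follows from $n/2-q<m\leq n/2$.
\end{proof}

\section{Conclusion}
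A test set of size $n$ admits $\lfloor n/2\rfloor$ independent label moves that all have the same effect on the AUC, so an oracle's answer cannot reveal which of them were made. This observation is enough to prove Whitehill's bound and to extend it to every $n\geq 2q$.

Like the original theorem, our result is an obstacle only to attacks that list every consistent labeling. It does not exclude other methods of inference. It also says nothing about $n<2q$ when $p/q$ is in lowest terms, a range in which the count can decrease as $n$ grows \cite{Whitehill2019}.

\end{document}
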